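\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\I}{\mathrm{I}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}

\title{Denoising as Label Prediction:\\ A Short Proof of the \texttt{SPIRE} Mixing-Weight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalizing a diffusion model to a client can be modeled as learning the mixing weight $w$ of a two-component Gaussian mixture with known means. The main theorem of the \texttt{SPIRE} paper of Ozkara, Zhou and Diggavi bounds the mean squared error of the resulting estimate by $w(1-w)/n+d/(4\|\mu_t\|^2n)$. We give a short, self-contained proof. Up to constants, the DDPM loss is the squared error of predicting the hidden component label, and so its derivative at a trial weight $v$ is a known positive multiple of $v-w$. The estimate is a label frequency plus one independent scalar Gaussian. This gives its error exactly, with $1$ in place of $d$. The same argument proves that gradient descent converges from every initialization.
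\end{abstract}

\section{Introduction}

A client in federated learning often has too little data to train a diffusion model, but enough to adjust a few parameters of a shared one. Ozkara, Zhou and Diggavi \cite{spire} build their method \texttt{SPIRE} on this idea. They support it with a Gaussian mixture model (GMM) in which the means $\pm\mu\in\mathbb{R}^d$ are shared and each client has its own mixing weight $w$. Their main result \cite[Theorem 1]{spire} is that, given $n$ samples, a gradient method on the denoising diffusion (DDPM) loss at time $t$ leads to an estimate $\hat w$ with
\begin{align}\label{eq:source}
\E(w-\hat w)^2\le \frac{w(1-w)}{n}+\frac{d}{4\|\mu_t\|^2n},\qquad \mu_t=e^{-t}\mu.
\end{align}
Their argument differentiates through a $\tanh$ network, integrates by parts in the noise, and compares the stationarity condition with the EM algorithm to reach a moment equation. It defines $\hat w$ by putting the sample mean into that equation, and finishes with Cauchy--Schwarz and the trace of the mixture covariance. Is there a direct route from the loss to the estimate?

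\textbf{Key insight.} Once the means are known, the only learnable part of denoising is to guess which component produced the sample. Splitting the error of this guess according to the true component, the derivative at a trial weight $v$ acquires the factor
\[
(1-w)v-w(1-v)=v-w.
\]
The other factor is positive and does not involve $w$. This leads to the following contributions.
\begin{itemize}
\item We prove \eqref{eq:source} for all values of the parameters, with no integration by parts, hyperbolic identities, EM or covariance trace. The proof gives an equality, with $d$ replaced by $1$ (Theorem~\ref{thm:main}).
\item The factorization (Lemma~\ref{lem:gradient}) replaces an invalid step of \cite{spire}, described in Remark~2. It also shows that gradient descent converges, whereas \cite{spire} examines only stationarity.
\end{itemize}

\textbf{Diffusion models for GMMs.} The DDPM loss \cite{ho} is a form of denoising score matching, whose interpretation as least-squares regression is standard \cite{vincent}. Our first step specializes that interpretation, and the label loss it produces is the Brier score \cite{brier}. Shah, Chen and Klivans \cite{shah} analyzed gradient descent for the means and linked it to EM. For the loss integrated over time, Chewi et al.\ \cite{chewi} prove asymptotic efficiency, L\"utke Schwienhorst, Klein and Lederer \cite{lutke} give finite-sample guarantees for the mixing weight, and Dennehy et al.\ \cite{dennehy} bound the excess loss below by a multiple of the squared weight error. The last two works are the closest to ours after \cite{spire}, and both already obtain dimension-independent results by working along the line through the means. We know of no proof of \eqref{eq:source} itself other than the argument in \cite{spire}.

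\textbf{Estimating mixing weights.} The estimate $\hat w$ is an instance of the classical method of moments, and we claim no novelty for it or for computing its variance. The hidden-label representation and its $\tanh$ posterior are also standard; see Weinberger and Bresler \cite{wb}, who analyze EM for this model. What we add is the short passage from the DDPM gradient to this estimate.

\section{Problem setup: Personalizing a mixing weight}\label{sec:setup}

\textbf{Noisy samples.} Fix $\mu\in\mathbb{R}^d\setminus\{0\}$, $w\in[0,1]$ and $t>0$, and put $\beta_t=\sqrt{1-e^{-2t}}$. Let $B\sim\mathrm{Bernoulli}(w)$ and $G_0,Z_t\sim\cN(0,\I)$ be independent. A client's sample is $X_0=(2B-1)\mu+G_0$, which has law $w\cN(\mu,\I)+(1-w)\cN(-\mu,\I)$. Its noisy version is
\begin{align}\label{eq:noisy}
X_t=e^{-t}X_0+\beta_tZ_t=(2B-1)\mu_t+G,\qquad G:=e^{-t}G_0+\beta_tZ_t\sim\cN(0,\I).
\end{align}

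\textbf{Network and loss.} Let $p_1$ and $p_0$ be the densities of $\cN(\mu_t,\I)$ and $\cN(-\mu_t,\I)$. For a trial weight $v\in[0,1]$, put $p_v=vp_1+(1-v)p_0$ and $r_v=vp_1/p_v$. The network and its DDPM loss are
\begin{align}\label{eq:loss}
s_v(x)=(2r_v(x)-1)\mu_t-x,\qquad L(v)=\E\Big\|s_v(X_t)+\frac{Z_t}{\beta_t}\Big\|^2.
\end{align}
Since $p_1(x)/p_0(x)=e^{2\mu_t^\top x}$, we have $2r_v(x)-1=\tanh\big(\mu_t^\top x-\frac12\log\frac{1-v}{v}\big)$ for $0<v<1$. Thus $L$ is exactly the objective minimized over the weight in \cite[Section 4.1]{spire}.

\textbf{The estimate.} A bar denotes the average over $n\ge1$ independent samples. As in \cite{spire}, $\hat w$ solves the moment equation $\E X_t=(2w-1)\mu_t$ in the direction of $\mu_t$, with the sample mean in place of $\E X_t$:
\begin{align}\label{eq:estimate}
w=\frac12+\frac{\mu_t^\top\E X_t}{2\|\mu_t\|^2},\qquad
\hat w:=\frac12+\frac{\mu_t^\top\bar X_t}{2\|\mu_t\|^2}.
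\end{align}
The formula for $\hat w$ is printed in \cite{spire} with a minus sign, which would estimate $1-w$. The moment equation stated there gives the sign above.

\section{Theoretical justification: connection to label prediction}

\subsection{Overview}

All that we need about the loss is the following identity.

\begin{lemma}\label{lem:gradient}
For $v\in[0,1]$,
\[
L'(v)=\kappa(v)\,(v-w),\qquad\text{where }\ \kappa(v)=8\|\mu_t\|^2\int\frac{(p_0p_1)^2}{p_v^3}\,\mathrm{d}x.
\]
The function $\kappa$ is positive and continuous on $[0,1]$, and does not depend on $w$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
By \eqref{eq:noisy} and \eqref{eq:loss},
\[
s_v(X_t)+Z_t/\beta_t=2\big(r_v(X_t)-B\big)\mu_t+R,\qquad R:=Z_t/\beta_t-G.
\]
The pair $(R,G)$ is centered Gaussian and independent of $B$, and $\Cov(R,G)=\I-\I=0$. So $R$ is independent of $(B,X_t)$, and
\[
L(v)=4\|\mu_t\|^2\,\E\big(r_v(X_t)-B\big)^2+\E\|R\|^2.
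\]
Condition on $B$ and differentiate, using $\partial_vr_v=p_0p_1/p_v^2$:
\[
L'(v)=8\|\mu_t\|^2\int\big[(1-w)p_0r_v-wp_1(1-r_v)\big]\frac{p_0p_1}{p_v^2}\,\mathrm{d}x.
\]
The bracket equals $[(1-w)v-w(1-v)]\,p_0p_1/p_v=(v-w)\,p_0p_1/p_v$, which gives the formula. Since $p_v\ge\min(p_0,p_1)$, this integrand and that of $\kappa$ are dominated by the integrable function $(p_0+p_1)e^{2|\mu_t^\top x|}$. This justifies the differentiation and shows that $\kappa$ is continuous.
\end{proof}

\textbf{The gradient method.} By Lemma~\ref{lem:gradient} and \eqref{eq:estimate}, the gradient depends on the client's distribution only through $\E X_t$. Replacing this mean by the sample mean gives the \emph{sample gradient}
\[
\hat g(v)=\kappa(v)(v-\hat w).
\]
It is computable from the data, and $\E\hat g(v)=L'(v)$ for every $v$. With $\Pi$ denoting projection onto $[0,1]$, gradient descent is
\begin{align}\label{eq:gd}
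v_{k+1}=\Pi\big(v_k-\eta\,g(v_k)\big),\qquad g=L'\ \text{ or }\ g=\hat g.
\end{align}

\subsection{Theoretical results}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup},
\begin{align}\label{eq:exact}
\E(w-\hat w)^2=\frac{w(1-w)}{n}+\frac{1}{4\|\mu_t\|^2n}.
\end{align}
For every $v_0\in[0,1]$ and $0<\eta\le1/\max\kappa$, the iteration \eqref{eq:gd} converges geometrically, to $w$ if $g=L'$ and to $\Pi(\hat w)$ if $g=\hat g$. Both $\hat w$ and $\Pi(\hat w)$ satisfy the bound \eqref{eq:source}, even with $1$ in place of $d$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substituting \eqref{eq:noisy} into \eqref{eq:estimate} gives
\[
\hat w-w=(\bar B-w)+\frac{\mu_t^\top\bar G}{2\|\mu_t\|^2}.
\]
The two terms are independent and centered, and their variances are the two terms of \eqref{eq:exact}. Projection onto $[0,1]$ cannot increase the distance to $w$, so the error bounds follow.

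For convergence, let $c=w$ if $g=L'$ and $c=\hat w$ if $g=\hat g$. Step $k$ applies the map $v\mapsto\Pi((1-\lambda)v+\lambda c)$ with $\lambda=\eta\kappa(v_k)\in(0,1]$. This map fixes $\Pi(c)$ and is $(1-\lambda)$-Lipschitz. Hence $|v_k-\Pi(c)|\le(1-\eta\min\kappa)^k$, and $\min\kappa>0$.
\end{proof}

\textbf{Remark 1.} The error \eqref{eq:exact} is dimension-free with no assumption that $\|\mu_t\|^2$ grows with $d$. As in the variance computation of \cite{spire}, the expectation covers both the data and the forward noise. If the forward noise is averaged out, so that $\bar X_t$ becomes $e^{-t}\bar X_0$, then $\bar G$ becomes $e^{-t}\bar G_0$ in the proof and the second term shrinks by the factor $e^{-2t}$.

\textbf{Remark 2.} Writing $u_t$ for the argument of $\tanh$, the proof in \cite{spire} passes from
\[
\E\big[\tanh'(u_t)\big(\|\mu_t\|^2\tanh u_t+\mu_t^\top X_t\big)\big]=0
\]
to the same equation without $\tanh'(u_t)$. That factor is random and cannot be cancelled. In Lemma~\ref{lem:gradient} the factor $\kappa(v)$ is deterministic, so $w$ is the only critical point. The link to EM drawn in \cite{spire} now follows as a consequence: $\E r_w(X_t)=\int wp_1\,\mathrm{d}x=w$, so this point is fixed by the population EM update.

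\textbf{Remark 3.} The step size can be made explicit. For $N\sim\cN(0,1)$, $a=\|\mu_t\|$ and $D=ve^{aN}+(1-v)e^{-aN}$, we have $\kappa(v)=8a^2e^{-a^2/2}\,\E D^{-3}$. Convexity of $x^{-3}$ gives $(\E D)^{-3}\le\E D^{-3}\le\E e^{3aN}$, that is,
\[
8a^2e^{-2a^2}\le\kappa(v)\le8a^2e^{4a^2}.
\]
Alternatively, a single step of size $1/\kappa(v_0)$ lands on the limit.

\textbf{Remark 4.} The statement of \cite[Theorem 1]{spire} does not say how the samples enter the gradient method. Its proof does: they enter through the sample mean, as above. One could instead take $\hat w$ to be a minimizer or stationary point of the \emph{empirical} DDPM loss at time $t$. That is a different estimator, and for it \eqref{eq:source} is false. Appendix~\ref{app:empirical} gives a counterexample, which the proof above does not use.

\section{Conclusion}

The mixing-weight theorem of \cite{spire} follows from two identities. The DDPM gradient is $\kappa(v)(v-w)$, and the estimation error is a centered label frequency plus an independent Gaussian. Together they give global convergence and the exact mean squared error. Like that theorem, our analysis takes the means as known. We do not revisit \cite[Theorem 2]{spire}, which combines the weight bound with the mean-estimation guarantee of \cite{shah}.

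\appendix

\section{Additional details: the empirical loss at a fixed time}\label{app:empirical}

Score matching is known to be insensitive to the weights of well-separated components \cite{wenliang,koehler,lutke}. Here we check that this effect rules out the alternative reading in Remark~4. For samples $X_{0,1},\dots,X_{0,n}$ and $Z\sim\cN(0,\I)$, the empirical loss at time $t$ is
\[
\hat L(v)=\frac1n\sum_{i=1}^n\E_Z\big\|s_v(e^{-t}X_{0,i}+\beta_tZ)+Z/\beta_t\big\|^2.
\]

\begin{proposition}\label{prop:empirical}
Let $d=1$ and $w=1/2$, fix $n\ge2$, and choose $t$ with $\beta_t=1/2$. For each $a=\mu_t>0$, let $\tilde w$ be an estimator whose value is always $0$, $1$, or a stationary point of $\hat L$ in $(0,1)$. As $a\to\infty$, we have $\E(w-\tilde w)^2\to1/4$, while the right side of \eqref{eq:source} tends to $1/(4n)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:empirical}]
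Write $e^{-t}X_{0,i}=S_i(a+\xi_i)$, where the uniform signs $S_i$ and the variables $\xi_i\sim\cN(0,3/4)$ are independent and do not depend on $a$. Fix a realization with distinct $\xi_i$, and use the parameter $b=\frac12\log\frac{v}{1-v}$.

For $X=x+Z/2$ and $T=\tanh(aX+b)$, Gaussian integration by parts gives
\[
\E_Z(aT-X+2Z)^2=C-\E_Z[a^2T^2+2aXT],
\]
with $C$ independent of $b$. The derivative in $b$ is $-2a^2\psi(x,b)$, where
\[
\psi(x,b)=\E_Z\big[\sech^2(aX+b)\,(T+X/a)\big]=-\psi(-x,-b).
\]
Using $\sech^2u=4e^{-2u}/(1+e^{-2u})^2$ and $\E[e^{-aZ}f(Z)]=e^{a^2/2}\,\E f(Z-a)$, we obtain
\[
\psi(a+\xi,b)=4e^{-3a^2/2-2a\xi-2b}\;\E_Z\frac{\tanh U+(U-b)/a^2}{(1+e^{-2U})^2},
\qquad U=\frac{a^2}{2}+a\xi+\frac{aZ}{2}+b.
\]
Fix $M>0$. For each $Z$, the fraction tends to $3/2$ as $a\to\infty$, uniformly in $|b|\le M$. For $a\ge1$ its absolute value is at most $3/2+|\xi|+|Z|$. By dominated convergence, uniformly in $|b|\le M$,
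\[
\frac{\mathrm{d}\hat L}{\mathrm{d}b}=-\frac{12a^2}{n}\,e^{-3a^2/2}\sum_{i=1}^n(1+o(1))\,S_i\,e^{-2a\xi_i-2S_ib}.
\]
The term with the smallest $\xi_i$ dominates the sum, so for large $a$ there is no stationary point with $|b|\le M$. Since $M$ is arbitrary and the $\xi_i$ are almost surely distinct, $|\tilde w-1/2|\to1/2$ almost surely. Bounded convergence completes the proof.
\end{proof}

\end{document}
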